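\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\II}{\mathcal I}
\newcommand{\HH}{\mathsf H}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{Efficiency of maximum likelihood for discretely observed multivariate L\'evy-driven Ornstein-Uhlenbeck processes}
\author{Claude}
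\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary multivariate L\'evy-driven Ornstein-Uhlenbeck process observed at a fixed sampling interval. The drift matrix and the driving L\'evy process belong to a smooth, identifiable, compact parametric family with moments of all orders. We prove that the exact maximum likelihood estimator is asymptotically normal and efficient if, uniformly in the parameter, the characteristic function of the innovation is $O(|\theta|^{-\kappa})$ for some $\kappa>2$, and some power $r<1$ of its modulus is integrable. The L\'evy measure may be singular. The threshold 2 is the same in every dimension and cannot be lowered, and powers $r>1$ do not suffice. The decay condition alone gives local asymptotic normality and an efficient estimator. When the driver is a weak variance alpha-gamma process, we find explicit conditions which decide, except at one boundary value, whether the likelihood is infinite, the estimator is efficient at the usual rate, or it estimates the autocorrelation parameter at a faster rate.

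\vspace{0.5em}\noindent{\em Keywords:} L\'evy process, Ornstein-Uhlenbeck process, likelihood inference, local asymptotic normality, Fourier inversion, weak subordination.

\vspace{0.5em}\noindent{\em MSC:} Primary 62M05, 62F12; Secondary 60G51, 60E10.
\end{abstract}

\section{Introduction}

Let $X$ be the stationary solution in $\RR^n$ of
\begin{equation}\label{sde}
\dd X(t)=-AX(t)\,\dd t+\dd L(t),
\end{equation}
where $L$ is a L\'evy process and the eigenvalues of $A$ have positive real parts. We call $X$ a \emph{L\'evy-driven Ornstein-Uhlenbeck process (LDOUP)}. The form most used in finance has $A=\lambda\Id$ and $L(t)=Z(\lambda t)$, with autocorrelation parameter $\lambda>0$; see \cite{BNS}.

Suppose that $A$ and $L$ depend on a parameter $\vt$, and that $X$ is observed at times $0,\Delta,\dots,m\Delta$, where $\Delta$ is fixed and $m\to\infty$. The transition density is seldom explicit, but it can be computed by Fourier inversion. Valdivieso, Schoutens and Tuerlinckx \cite{VST} based maximum likelihood (ML) estimation on this when $n=1$. Lu \cite{Lu} developed the multivariate method, tested it by simulation on weakly subordinated processes, and left its asymptotic theory open. The classical conditions for Markov chains \cite{Bil} ask for dominated derivatives of the log density. Here the density may have cusps, poles and zeros that move with $\vt$.

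Univariate results at a fixed sampling interval include ML for a gamma stationary distribution \cite{ZZS}, and other estimators when $L$ is a subordinator \cite{BDY,JM}. Likelihood theory for high-frequency data is developed in \cite{KM,Mai}, among other papers. The closest result we know is due to Ivanenko and Kulik \cite{IK}. They prove local asymptotic normality (LAN) at a fixed sampling interval for a scalar drift parameter in a one-dimensional, possibly nonlinear, equation. Their noise is known, has a $C^2$ L\'evy density near zero, and its L\'evy measure has tail mass growing faster than logarithmically. That excludes gamma and variance gamma noise. Smooth transition densities for multivariate LDOUPs are obtained in \cite{BK,PZ}, under conditions that force the characteristic function to decay faster than every power.

We show that the validity of ML can be read from the characteristic function $\Phi_\vt$ of the innovation. Consider a smooth, identifiable, compact family with moments of all orders, as defined in Section~\ref{prelim}. Theorem~\ref{main} states that the ML estimator of all the parameters is asymptotically normal and efficient if
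\[
\sup_\vt|\Phi_\vt(\theta)|\le C|\theta|^{-\kappa}\ \text{ for some }\kappa>2,
\qquad
\sup_\vt\int|\Phi_\vt|^r\,\dd\theta<\infty\ \text{ for some }r<1.
\]
The second condition asks, with a small margin, that Fourier inversion converge absolutely. The first is much weaker than differentiation under the inversion integral would require: under both conditions the density need not be continuously differentiable. Neither $\kappa<2$ nor $r>1$ suffices in general. The first condition alone implies LAN, even when the density is unbounded.

We then treat the OU-WVAG process of \cite{Lu}, which is driven by a weak variance alpha-gamma process. Theorem~\ref{wvag} separates three kinds of behaviour by explicit inequalities. On a small parameter set around the values used in the simulations of \cite{Lu}, the ML estimator of $\lambda$ has error $O_P((\log m/m)^{9/11})$, so the usual normal approximation does not apply there.

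The proof conditions on the jump sizes and on partial information about the jump times. This writes the innovation as a mixture of smooth, nearly Gaussian laws. An exponential moment inequality then converts Fourier decay into moments of the inverse width of these laws, with no loss depending on $n$. Smoothing by jump times is an established idea \cite{BK,NS}. The conditioning rule is related to outlier removal by leverage \cite{DV}. The moment inequality is related to Gaussian perturbation bounds for random matrices \cite{Oli} and to gamma-type identities for Poisson processes \cite{MZ}.

Section~\ref{prelim} fixes the model. Section~\ref{general} gives the general results, and Section~\ref{weak} those for weak subordination, followed by a discussion. The proofs are collected in Section~\ref{proofs}.

\section{Preliminaries}\label{prelim}

Vectors are columns, $e_k$ is the $k$th unit vector, and $\|\theta\|_M^2:=\theta'M\theta$. Symmetric matrices are compared in the positive semidefinite (psd) order. Positive constants $c,C$ may change from line to line. They do not depend on $m$, on the starting point $x$, or on the radius $\delta$ used below.

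\subsection{Parametric Families}

Let $\Theta\subset\RR^d$ be compact and convex, with the true value $\vt_0$ in its interior. We use the following smoothness assumption.

\begin{enumerate}
\item[(A1)] There are a $\sigma$-finite measure space $(E,\nu)$, a Poisson random measure $\mathcal N$ with intensity $\dd s\otimes\nu$ and compensated version $\widetilde{\mathcal N}$, and an independent standard Brownian motion $B$, such that
\[
L_\vt(t)=b(\vt)t+\sigma(\vt)B(t)+\int_0^t\!\!\int_EJ(\vt,w)\,\widetilde{\mathcal N}(\dd s,\dd w).
\]
The maps $A,b,\sigma,J(\cdot,w)$ are $C^\infty$ near $\Theta$, and the eigenvalues of $A(\vt)$ have positive real parts. For every $j$, the function $J_j(w):=\|J(\cdot,w)\|_{C^j(\Theta)}$ belongs to $L^q(\nu)$ for all $2\le q<\infty$.
\end{enumerate}

\begin{remark}
Assumption (A1) concerns dependence on $\vt$ only. Taking $J$ linear in $w$ allows any L\'evy measure with moments of all orders $q\ge2$, including atomic and singular ones. Shape parameters are also allowed. Gamma-type drivers are treated in Section~\ref{pfweak}. For a tempered stable subordinator, let $\nu$ be Lebesgue measure on $(0,\infty)$ and let $J(\vt,\cdot)$ be the inverse tail of the L\'evy measure. Implicit differentiation bounds each $\vt$-derivative of $\log J$ by a power of $1+|\log J|$, which gives (A1). Replacing a jump $g$ by $g\mu+\sqrt g\,\Sigma^{1/2}z$, with $z$ a standard normal mark, then gives the normal inverse Gaussian and normal tempered stable families.
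\end{remark}

\subsection{Likelihood Function}

Write $X_k:=X(k\Delta)$. Given $X_0=x$, the vector $X_1$ has the law of
\begin{equation}\label{F}
F_\vt:=e^{-\Delta A(\vt)}x+\int_0^\Delta e^{-sA(\vt)}\,\dd L_\vt(s).
\end{equation}
The integral is the \emph{innovation}, and $\Phi_\vt$ is its characteristic function. In the notation of \cite{Lu}, the innovation is $e^{-\lambda\Delta}Z^*(\Delta)$. Under (A1), the sequence $(X_k)$ is a linear process, so it is ergodic, and it has moments of all orders. Our remaining conditions are as follows.

\begin{enumerate}
\item[(A2)] The map $\vt\mapsto(e^{-\Delta A(\vt)},\Phi_\vt)$ takes its value at $\vt_0$ nowhere else in $\Theta$. Its derivative at $\vt_0$ in a nonzero direction is never identically zero.
\item[(D$_\kappa$)] $\sup_{\vt\in\Theta}|\Phi_\vt(\theta)|\le C|\theta|^{-\kappa}$ for all $\theta\ne0$.
\item[(F)] $\sup_{\vt\in\Theta}\int_{\RR^n}|\Phi_\vt(\theta)|^r\,\dd\theta<\infty$ for some $r\in(0,1)$.
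\end{enumerate}

If (A1) and (D$_\kappa$) hold with $\kappa>0$, then $F_\vt$ has a density $p_\vt(x,\cdot)$ by Lemma~\ref{mixture}. Under (F) we use its continuous version. Let $\pi_\vt$ be the stationary density, and put
\[
\ell_m(\vt):=\sum_{k=1}^m\log p_\vt(X_{k-1},X_k),\qquad
\HH^2(\vt,x):=1-\int\sqrt{p_\vt(x,y)p_{\vt_0}(x,y)}\,\dd y.
\]
An \emph{ML estimator} is a measurable maximiser over $\Theta$ of either $\ell_m(\vt)$ or $\ell_m(\vt)+\log\pi_\vt(X_0)$. All probabilities concerning the observations are taken under $\vt_0$.

We call the model \emph{regular} if the following hold. The map $\vt\mapsto p_\vt(x,\cdot)$ has an $L^1$ derivative $\dot p(x,\cdot)$ at $\vt_0$. The scores $U_k:=(\dot p/p_{\vt_0})(X_{k-1},X_k)$ are square integrable martingale differences, and $\II:=\EE[U_1U_1']$ is invertible. Finally, for every bounded sequence $(u_m)$,
\begin{equation}\label{lan}
\ell_m(\vt_0+u_m/\sqrt m)-\ell_m(\vt_0)=\ip{u_m}{\bar U_m}-\tfrac12\|u_m\|_\II^2+o_P(1),
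\end{equation}
where $\bar U_m:=m^{-1/2}\sum_{k\le m}U_k$. An estimator $\hat\vt_m$ is \emph{efficient} if
\[
\sqrt m(\hat\vt_m-\vt_0)=\II^{-1}\bar U_m+o_P(1).
\]
By the central limit theorem for stationary ergodic martingale differences, $\bar U_m\Rightarrow N(0,\II)$. Thus \eqref{lan} is LAN, and an efficient estimator has limit law $N(0,\II^{-1})$, which is the H\'ajek-Le Cam bound.

\subsection{Weak Subordination}\label{wdef}

Let $n\ge2$. The \emph{weak variance alpha-gamma (WVAG) process} $Z$ of \cite{BLM} has parameters $a>0$, $\alpha\in(0,1/a)^n$, $\mu\in\RR^n$, a covariance matrix $\Sigma$, which we take to be invertible, and a drift $\eta\in\RR^n$. Define
\[
a_0:=a,\qquad \mu^0:=(\alpha_k\mu_k)_k,\qquad \Sigma^0:=((\alpha_k\wedge\alpha_l)\Sigma_{kl})_{k,l}.
\]
For $1\le k\le n$, define $a_k:=1/\alpha_k-a$, $\mu^k:=\mu^0_ke_k$ and $\Sigma^k:=\Sigma^0_{kk}e_ke_k'$. The characteristic exponent of $Z$ is
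\begin{equation}\label{psi}
\Psi(\theta)=\ii\ip\eta\theta-\sum_{j=0}^na_j\log\Big(1-\ii\ip{\mu^j}\theta+\tfrac12\|\theta\|^2_{\Sigma^j}\Big).
\end{equation}
The \emph{OU-WVAG process} is \eqref{sde} with $A=\lambda\Id$ and $L(t)=Z(\lambda t)$. We use the coordinates $\vt=(\lambda,a_0,\dots,a_n,\mu^0,\Sigma^0,\eta)$, where $\lambda,a_j>0$ and $\Sigma^0$ is positive definite. The change from the original coordinates is smooth wherever the $\alpha_k$ are distinct.

\section{Maximum Likelihood for LDOUP}\label{general}

We begin with existence and a preliminary rate.

\begin{proposition}\label{rate}
Assume (A1), (A2), (F), and (D$_\kappa$) for some $\kappa>0$. Then ML estimators exist, and each satisfies
\begin{equation}\label{logs}
\sum_{k=1}^m\HH^2(\hat\vt_m,X_{k-1})=O_P(\log m),\qquad|\hat\vt_m-\vt_0|=O_P\big(\sqrt{\log m/m}\big).
\end{equation}
\end{proposition}

The next theorem is our main result.

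\begin{theorem}\label{main}
Assume (A1), (A2), and (D$_\kappa$) for some $\kappa>2$.
\begin{enumerate}[(i)]
\item The model is regular. Every maximiser of $\ell_m$ over the grid $\Theta\cap(\sqrt m\log m)^{-1}\mathbb Z^d$ is efficient.
\item If (F) also holds, then every ML estimator is efficient. In particular,
\[
\sqrt m(\hat\vt_m-\vt_0)\Rightarrow N(0,\II^{-1}).
\]
\end{enumerate}
\end{theorem}

Condition (F) follows from (D$_\kappa$) when $\kappa>n$. So for $n\le2$, decay of order $\kappa>2$ is the only analytic condition. For nondegenerate normal inverse Gaussian and normal tempered stable drivers, (D$_\kappa$) holds for all $\kappa$, and hence ML is efficient for every $\Delta$ under (A1) and (A2).

Both exponents are optimal in the following sense.

\begin{proposition}\label{sharp}
\begin{enumerate}[(i)]
\item For every $n\ge1$ and $\kappa\in(1,2)$, there is a family satisfying (A1), (A2), (D$_\kappa$) and (F) whose ML estimators have $\sqrt m(\hat\vt_m-\vt_0)\to0$ in probability.
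\item For every $n\ge3$ and $r>1$, there is a family satisfying (A1), (A2), (D$_\kappa$) for some $\kappa>2$, and $\sup_\vt\int|\Phi_\vt|^r<\infty$, whose likelihood is almost surely unbounded for all large $m$.
\end{enumerate}
\end{proposition}

\section{LDOUP Using Weak Subordination}\label{weak}

\subsection{OU-WVAG Process}

Put $\kappa_j:=2\lambda\Delta a_j$ for $0\le j\le n$. For nonempty $S\subseteq\{1,\dots,n\}$, define
\[
\kappa(S):=\kappa_0+\sum_{k\in S}\kappa_k,\qquad\kappa_*:=\min_k\kappa(\{k\})=\frac{2\lambda\Delta}{\max_k\alpha_k}.
\]
The transition law is a Gaussian mixture, and we use the corresponding density. It is positive and lower semicontinuous, and under (F) it is the continuous version.

\begin{theorem}\label{wvag}
Consider the OU-WVAG process with $n\ge2$ and a compact convex set $\Theta$ of parameters as in Section~\ref{wdef}, with $\vt_0$ in its interior.
\begin{enumerate}[(i)]
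\item Suppose that $\kappa(S)\le|S|$ for some $S$ at an interior point $\vt_1$ of $\Theta$. Then, almost surely, each neighbourhood of $\vt_1$ contains a point with $\ell_m=\infty$ for all large $m$.
\end{enumerate}
Suppose instead that $\kappa(S)>|S|$ for all $S$ throughout $\Theta$. Then ML estimators exist and satisfy \eqref{logs}. Moreover, with $\kappa_*$ evaluated at $\vt_0$:
\begin{enumerate}[(i),start=2]
\item if $\kappa_*>3/2$, the model is regular and every ML estimator is efficient;
\item if $\kappa_*<3/2$, every ML estimator satisfies
\[
\hat\lambda_m-\lambda_0=O_P\big((\log m/m)^{1/(2\kappa_*-1)}\big)=o_P(m^{-1/2}).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{main} gives (ii) when $\kappa_*>2$. The improvement to $3/2$ uses a lower bound for the density which comes from jumps occurring in all directions.

\begin{remark}
The simulations in \cite{Lu} take $\lambda=0.5$, $\Delta=1$, $a=1$ and $\alpha=(0.9,0.5)$. Then $\kappa(\{1\})=10/9$, $\kappa(\{2\})=2$ and $\kappa(\{1,2\})=19/9$. Case (iii) applies on a small set $\Theta$ around these values, with exponent $9/11$. This concerns full ML, whereas the stepwise procedure in \cite{Lu} estimates $\lambda$ from autocorrelations. By (i), the likelihood is unbounded over the unrestricted parameter space, whatever the true value is.
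\end{remark}

Fast rates at cusps and poles are familiar for independent observations \cite{IH}, as is the unbounded likelihood of variance gamma location models \cite{PW}.

\subsection{Discussion}

For families satisfying (A1) and (A2), Theorem~\ref{main} reduces the justification of ML to two estimates on the function that is inverted to compute it. We have not decided the boundary cases $\kappa=2$ and $r=1$, or found the limit law for the OU-WVAG process when $\kappa_*\le3/2$. Assumption (A1) excludes non-Gaussian stable drivers. The WVAG-OU process of \cite{Lu} has a compound Poisson driver and no transition density, so it is not covered.

\section{Proofs}\label{proofs}

\subsection{Useful Lemmas}

Assume (A1) throughout. Let $(s_i,w_i)_{i\ge1}$ be the points of $\mathcal N$ in $[0,\Delta]\times E$, and let $\FF$ be generated by the marks $w_i$. Given $\FF$, the times $s_i$ are independent and uniform. Put $Y_\vt(s,w):=e^{-sA(\vt)}J(\vt,w)$. For an interval $I\subseteq[0,\Delta]$ and a finite set $S$ of indices, define
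\begin{gather*}
G_\vt(w,I):=|I|\int_I\partial_sY_\vt(s,w)\,\partial_sY_\vt(s,w)'\,\dd s,\\
M_{\vt,S}:=Q_\vt+\sum_{i\notin S}G_\vt(w_i,[0,\Delta]).
\end{gather*}
Here $Q_\vt$ is the covariance of the Gaussian part of \eqref{F}.

\begin{lemma}\label{osc}
There is $c_0\in(0,1/4]$ such that the following hold for all $\vt,w,I,\theta$, where $\psi(s):=\ip\theta{Y_\vt(s,w)}$ and $g:=\|\theta\|^2_{G_\vt(w,I)}$.
\begin{enumerate}[(i)]
\item The oscillation of $\psi$ on $I$ is at most $\sqrt g$. If $I=[0,\Delta]$, then $\sup_I\psi^2\le Cg$.
\item If $I'$ is either half of $I$, then $c_0G_\vt(w,I)\le G_\vt(w,I')\le\frac12G_\vt(w,I)$.
\item $\big||I|^{-1}\int_Ie^{\ii\psi(s)}\dd s\big|\le(1+g)^{-c_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale $I$ to $[0,1]$, so that $g=\|\psi'\|_{L^2}^2$. The oscillation bound is the Cauchy-Schwarz inequality. By the Cayley-Hamilton theorem, $\psi$ and $\psi'$ solve a linear differential equation of order $n$ with bounded constant coefficients. By compactness, each of the following is comparable to $\sqrt g$: the norm $\|\psi'\|_{C^n}$, the $L^2$ norm of $\psi'$ on either half interval, and $\max_{1\le j\le n}|\psi^{(j)}(t)|$ at any $t$. This proves (ii). When $I=[0,\Delta]$, invertibility of $A$ expresses $\psi$ as a combination of $\psi',\dots,\psi^{(n)}$ with bounded coefficients, which completes (i).

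For (iii), split $[0,1]$ into a bounded number of intervals, on each of which $|\psi^{(j)}|\ge c\sqrt g$ for some $1\le j\le n$. If $j\ge2$, van der Corput's lemma \cite[Chapter VIII]{Ste} bounds the integral over that interval by $Cg^{-1/(2j)}$. If $j=1$, integration by parts gives $Cg^{-1/2}$. This proves (iii) for $g$ larger than some $R$. For $g\le R$, there is an interval of length $c_R$ on which $|\psi'|\ge c\sqrt g$ and $\psi$ oscillates by at most 1. Hence
\[
1-\Big|\int_0^1e^{\ii\psi}\Big|^2=\iint\big(1-\cos(\psi(t)-\psi(t'))\big)\,\dd t\,\dd t'\ge c_R'g.\qedhere
\]
\end{proof}

The next lemma reduces the few jumps that would otherwise dominate the sum.

\begin{lemma}\label{halve}
Let $K\ge1$ and $0<c\le1/2$. Let $Q,G_1,G_2,\dots$ be psd $n\times n$ matrices with $\sum_i\tr G_i<\infty$, such that $Q+\sum_{i\notin S}G_i$ is invertible whenever $|S|\le nK/c$. Put $\Gamma:=Q+\sum_iG_i$. As long as $\tr(\Gamma^{-1}G_i)>1/K$ for some $i$, replace the first such $G_i$ by a matrix between $cG_i$ and $G_i/2$, and update $\Gamma$. This procedure terminates and alters at most $nK/c$ indices. At the end, $G_i\le\Gamma/K$ for all $i$.
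\end{lemma}

\begin{proof}
The matrix $\Gamma$ decreases and stays invertible. Once $i$ has been altered, $\tr(\Gamma^{-1}G_i)>c/K$ at all later steps. These traces sum to at most $n$, so the set $S$ of indices ever altered has $|S|\le nK/c$. Thus $\Gamma$ stays above a fixed invertible matrix. Since each alteration at least halves $G_i$, an index is altered only finitely often. Finally, $G_i\le\tr(\Gamma^{-1}G_i)\Gamma$.
\end{proof}

The following inequality is the reason that the dimension does not affect the threshold.

\begin{lemma}\label{gamma}
Let $Q$ be a psd $n'\times n'$ matrix. Let $(G_i)$ be a Poisson process of such matrices, with intensity $\Pi$ satisfying $\int\tr G\,\dd\Pi<\infty$. Define $M_S:=Q+\sum_{i\notin S}G_i$ and
\[
N(u):=\|u\|_Q^2+\int\frac{\|u\|_G^2}{1+\|u\|_G^2}\,\Pi(\dd G),\qquad
V_k:=\sup\{N(u):\|u\|_{M_S}\le1,\ |S|\le k\}.
\]
Then $\EE\exp((1-\eps)^2V_k)\le\eps^{-n'-k}$ for every $\eps\in(0,1)$.
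\end{lemma}

\begin{proof}
By adding a small multiple of $\Id$ and using Fatou's lemma, we may assume that $Q$ is invertible. Put $M:=M_\emptyset$. Given $M$, let $\zeta\in\mathbb C^{n'}$ have density $\pi^{-n'}\det M\,e^{-\zeta^*M\zeta}$. Define
\[
K(z):=z^*Qz+\int(1-e^{-z^*Gz})\,\Pi(\dd G).
\]
Write $\EE_t$ for expectation when $(Q,\Pi)$ is replaced by $(tQ,t\Pi)$. Exponential tilting gives
\[
\EE_t[\det M\,e^{-z^*Mz}]=e^{-tK(z)}P_z(t),
\]
where $P_z(t)$ is the mean of $\det(tQ+\sum_iG_i)$ under the intensity $te^{-z^*Gz}\Pi(\dd G)$.

Expand this determinant in mixed discriminants, which are nonnegative for psd arguments \cite{Bap}. By the multivariate Mecke formula \cite[Chapter 4]{LP}, terms with $j$ entries $tQ$ and $l$ distinct Poisson points contribute a nonnegative multiple of $t^{j+l}$. As $j+l\le n'$, we have $P_z(1)\le\eps^{-n'}P_z(\eps)$. Therefore
\begin{align*}
\EE e^{(1-\eps)K(\zeta)}&=\pi^{-n'}\int e^{-\eps K(z)}P_z(1)\,\dd z\\
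&\le\eps^{-n'}\pi^{-n'}\int\EE_\eps[\det M\,e^{-z^*Mz}]\,\dd z=\eps^{-n'}.
\end{align*}
If $\|u\|_M\le1$, then $uu'\le M^{-1}$. Using $\det(\Id+M^{-1}G)\ge1+\tr(M^{-1}G)$, we get
\[
\EE[K(\zeta)\mid M]=\tr(M^{-1}Q)+\int\Big(1-\frac1{\det(\Id+M^{-1}G)}\Big)\Pi(\dd G)\ge N(u).
\]
Jensen's inequality gives $\EE e^{(1-\eps)V_0}\le\eps^{-n'}$.

Now delete each point independently with probability $\eps$, and replace $Q$ by $(1-\eps)Q$. Let $V_0'$ be the resulting value of $V_0$, for which $N$ becomes $(1-\eps)N$. A given set $S$ with $|S|\le k$ is entirely deleted with probability at least $\eps^k$. On that event, $V_0'\ge(1-\eps)N(u)$ whenever $\|u\|_{M_S}\le1$. Thus
\[
\EE[e^{(1-\eps)V_0'}\mid(G_i)]\ge\eps^ke^{(1-\eps)^2V_k},
\]
and the bound already proved applies to $V_0'$.
\end{proof}

For a fixed integer $k$, take suprema over $\vt\in\Theta$ and $|S|\le k$ to define
\[
\varrho:=1\vee\sup\|M_{\vt,S}^{-1/2}\|,\qquad D:=\sup(\det M_{\vt,S})^{-1/2}.
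\]

\begin{lemma}\label{moments}
Assume (D$_\kappa$) with $\kappa>0$. Then $\EE\varrho^q<\infty$ for $0<q<\kappa$. If (F) also holds, then $\EE D^q<\infty$ for $0<q<1/r$.
\end{lemma}

\begin{proof}
Let $N_\vt$ be the function $N$ of Lemma~\ref{gamma} for $Q_\vt$ and the points $G_\vt(w_i,[0,\Delta])$. Let $\tau$ be exponential with a small fixed mean $c$, so that $\EE\cos(\tau\psi)=1/(1+c^2\psi^2)$. The L\'evy-Khintchine formula and Lemma~\ref{osc}(i) give
\[
N_\vt(\theta)\ge-\EE\log|\Phi_\vt(\tau\theta)|\ge\kappa\log|\theta|-C.
\]
By Jensen's inequality, also $e^{-rN_\vt(\theta)}\le C\EE[\tau^n|\Phi_\vt(\tau\theta)|^r]$. So (F) implies $\int e^{-rN_\vt}\le C$.

Define
\[
V:=\sup\{N_\vt(\theta):\vt\in\Theta,\ |S|\le k,\ \|\theta\|_{M_{\vt,S}}\le1/2\}.
\]
Each ellipsoid in this definition is contained in $\{N_\vt\le V\}$. Comparing radii gives $\varrho\le Ce^{V/\kappa}$. Under (F), comparing volumes gives $D\le Ce^{rV}$. It therefore suffices to prove, for small $\eps>0$ and large $t$, that
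\begin{equation}\label{tail}
\PP(V>t)\le C_\eps e^{-(1-3\eps)t}.
\end{equation}

Choose $R=Ce^{t/\kappa}$ so that $N_\vt>t$ on $\{|\theta|\ge R\}$. If $V>t$, this is witnessed by some $\theta$ with $|\theta|\le R$, because a longer vector can be shortened. Cover $\Theta$ by $O(e^{\eps t})$ balls of radius $e^{-\eps t/d}$ with centres in $\Theta$, and fix an integer $j\ge d(1+1/\kappa)/\eps$.

On a ball with centre $\vt_1$, replace $\partial_sY_\vt$ and $e^{-sA(\vt)}\sigma(\vt)$ by their Taylor polynomials of degree $j-1$ at $\vt_1$. The quadratic forms $\|\theta\|^2_{G_\vt}$ and $\|\theta\|^2_{Q_\vt}$ become psd quadratic forms in
\[
u:=((\vt-\vt_1)^\alpha\theta)_{|\alpha|<j}.
\]
These new forms do not depend on $\vt$, and the dimension of $u$ does not depend on $t$. Mark the corresponding objects with a tilde. For $|\theta|\le R$, Taylor's theorem and the triangle inequality give
\begin{gather*}
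\big|\|\theta\|_{M_{\vt,S}}-\|u\|_{\widetilde M_S}\big|\le C_\eps e^{-t}\Big(1+\sum_iJ_j(w_i)^2\Big)^{1/2},\\
\big|N_\vt(\theta)^{1/2}-\widetilde N(u)^{1/2}\big|\le C_\eps e^{-t}.
\end{gather*}
The second bound uses that $z\mapsto z/\sqrt{1+z^2}$ is 1-Lipschitz. The right side of the first is at most $1/2$ outside an event of probability $O(e^{-2t})$. Off that event, $V>t$ implies $\widetilde V_k\ge t-1$ for one of the balls. Lemma~\ref{gamma} and a union bound prove \eqref{tail}.
\end{proof}

\subsection{Expansion of the Transition Density}

Let $\bar Y_\vt(w)$ be the average of $Y_\vt(\cdot,w)$ over $[0,\Delta]$. The jump part of \eqref{F} is
\[
\int\bar Y_\vt\,\dd\widetilde{\mathcal N}+\sum_i\big(Y_\vt(s_i,w_i)-\bar Y_\vt(w_i)\big),
\]
and the first term is $\FF$-measurable. By (A1), both terms converge in every Sobolev space on $\Theta$, the second also conditionally on $\FF$. They may therefore be differentiated termwise in $\vt$. Define
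\[
\Lambda:=(1+|x|)\Big(1+\Big\|\int\bar Y_\cdot\,\dd\widetilde{\mathcal N}\Big\|_{C^3(\Theta)}+\Big(\sum_iJ_3(w_i)^2\Big)^{1/2}\Big).
\]
The standard moment inequality for Poisson integrals and Sobolev embedding give $\EE\Lambda^q\le C_q(1+|x|)^q$ for all $q\ge1$. Put
\[
D_\delta:=\sup_{\vt\in\Theta,\,|S|\le k}\det(\Id+\Lambda^2\delta^2M_{\vt,S}^{-1})^{1/2}\le(1+\Lambda\varrho\delta)^n.
\]

\begin{lemma}\label{mixture}
Assume (D$_\kappa$) with $\kappa>0$. For a suitable $k$, the following hold almost surely. Given $\FF$, the vector $F_\vt$ has a density $p_\vt(y\mid\FF)\le CD$, which is continuous in $(\vt,y)$ and $C^3$ in $\vt$. For all $\vt_1\in\Theta$, $\delta\in[0,1]$ and $|\alpha|\le3$,
\begin{equation}\label{star}
\int\sup_{\vt\in\Theta,\,|\vt-\vt_1|\le\delta}|\partial_\vt^\alpha p_\vt(y\mid\FF)|\,\dd y\le C(\Lambda\varrho)^{|\alpha|}D_\delta.
\end{equation}
For each $\vt$, these derivatives vanish almost everywhere on the zero set of $p_\vt(\cdot\mid\FF)$.
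\end{lemma}

\begin{proof}
Set $l_0:=n+4$, choose an integer $K_2\ge3l_0/c_0$, and put $K_1:=4nK_2$ and $k:=\lceil nK_1/c_0\rceil+2nK_2$. Fix the marks. By Lemma~\ref{moments} we may assume $\varrho<\infty$, which gives the invertibility needed in Lemma~\ref{halve}.

\emph{Step 1: conditioning.} Start with $I_i=[0,\Delta]$ for all $i$. Apply Lemma~\ref{halve} with $K=K_1$, $c=c_0$, $Q=Q_{\vt_1}+\Lambda^2\delta^2\Id$ and $G_i=G_{\vt_1}(w_i,I_i)$. An alteration replaces $I_i$ by the half containing $s_i$, which is permitted by Lemma~\ref{osc}(ii). Let $S_1$ be the set of altered indices, $\widetilde\Gamma$ the final matrix, and $\GG$ the $\sigma$-field generated by $\FF$ and the final intervals.

The procedure ends with given intervals exactly when each of them contains its $s_i$. Hence, given $\GG$, the times are independent and uniform on the $I_i$. We can write
\[
F_\vt=c_\vt+\sum_{i\ge0}\xi_i,
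\]
where $c_\vt$ is $\GG$-measurable, $\xi_0$ is the Gaussian part, and $\xi_i$ is $Y_\vt(s_i,w_i)$ minus its mean over $I_i$. As $|S_1|\le k$, we have $\|c_\cdot\|_{C^3(\Theta)}\le C\Lambda$.

Put $\Gamma_{\vt,S}:=Q_\vt+\sum_{i\notin S}G_\vt(w_i,I_i)$. From now on, $|\vt-\vt_1|\le\delta$. The seminorms of $\theta$ defined by $\Gamma_{\vt,S}$ and $\Gamma_{\vt_1,S}$ differ by at most $C\Lambda\delta|\theta|$. Also $G_{\vt_1}(w_i,I_i)\le\widetilde\Gamma/K_1$ for all $i$. Consequently,
\begin{equation}\label{compare}
\Gamma_{\vt,\emptyset}\le C\widetilde\Gamma,\qquad
\widetilde\Gamma\le C(\Gamma_{\vt,S}+\Lambda^2\delta^2\Id)\quad\text{if }|S|\le K_1/2.
\end{equation}

\emph{Step 2: Fourier decay.} Fix $\vt$ and apply Lemma~\ref{halve} again, with $K=K_2$, $Q=Q_\vt$ and $G_i=G_\vt(w_i,I_i)$. This time an alteration simply divides $G_i$ by 2, and there is no further conditioning. We obtain a set $S_2$ with $|S_2|\le2nK_2=K_1/2$, matrices $G_i^\circ\le G_i$, and
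\[
\Gamma:=Q_\vt+\sum_iG_i^\circ\ge\Gamma_{\vt,S_2}\ge M_{\vt,S_1\cup S_2},\qquad G_i^\circ\le\Gamma/K_2.
\]
With \eqref{compare}, this gives
\begin{equation}\label{det}
\|\Gamma^{-1/2}\|\le\varrho,\qquad(\det\Gamma)^{-1/2}\le D\wedge CD_\delta(\det\widetilde\Gamma)^{-1/2}.
\end{equation}
Let $z:=\|\theta\|^2_\Gamma/K_2$. For $0\le g\le z$ we have $\log(1+g)\ge g\log(1+z)/z$. Apply this to $g=\|\theta\|^2_{G_i^\circ}$ and use Lemma~\ref{osc}(iii). For any set $T$ of at most $l_0\le K_2/2$ indices, we get
\begin{equation}\label{product}
e^{-\|\theta\|^2_{Q_\vt}/4}\prod_{i\ge1,\,i\notin T}\big|\EE[e^{\ii\ip\theta{\xi_i}}\mid\GG]\big|\le(1+z)^{-c_0K_2/2}.
\end{equation}

\emph{Step 3: polynomial weights.} Consider real variables $W=\bar W+\sum_{i\ge0}W^{(i)}$ of the following form given $\GG$. The term $\bar W$ is constant, $W^{(0)}$ is a Wiener integral, and $W^{(i)}$ is a bounded centred function of $s_i$ for $i\ge1$. Define
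\[
[W]:=|\bar W|+\Big(\operatorname{Var}(W^{(0)}\mid\GG)+\sum_{i\ge1}\|W^{(i)}\|_\infty^2\Big)^{1/2}.
\]
We claim that, for $0\le l\le l_0$,
\begin{equation}\label{weighted}
\big|\EE[W_1\cdots W_le^{\ii\ip\theta{F_\vt}}\mid\GG]\big|\le C[W_1]\cdots[W_l]\,(1+\|\theta\|_\Gamma^2)^{-l_0}.
\end{equation}
Multiply out the product and group factors that carry the same index $i$. There are finitely many grouping patterns, and each expectation factorises over $i$. The groups contribute as follows.
\begin{itemize}
\item Index 0 contributes at most $Ce^{-\|\theta\|^2_{Q_\vt}/4}$ times the product of the standard deviations of its factors. The exponential and the unused indices are bounded together by \eqref{product}.
\item A group of two or more factors with index $i\ge1$ contributes at most the product of their sup norms. By H\"older's inequality, the sum over $i$ is at most the product of the corresponding $[W_j]$.
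\item A single factor $W^{(i)}$ is centred, so by Lemma~\ref{osc}(i) it contributes at most $\|W^{(i)}\|_\infty(2\wedge\|\theta\|_{G_i})$. As $G_i=G_i^\circ$ outside $S_2$, the sum over $i$ is at most $C[W](1+\|\theta\|_\Gamma^2)^{1/2}$.
\end{itemize}
Since $c_0K_2/2-l_0/2\ge l_0$, this proves \eqref{weighted}.

\emph{Step 4: inversion.} A coordinate $W$ of $\partial_\vt^\alpha F_\vt$, with $1\le|\alpha|\le3$, has $[W]\le C\Lambda$. Put $u(y):=\widetilde\Gamma^{-1/2}(y-c_{\vt_1})$. Each coordinate $W$ of $u(F_\vt)$ has $[W]\le C$, by Lemma~\ref{osc}(i), \eqref{compare} and $|c_\vt-c_{\vt_1}|\le C\Lambda\delta$.

Let $P$ be a product of $l\le3$ coordinates of derivatives of $F_\vt$. By \eqref{weighted}, the signed measure $\EE[P;F_\vt\in\dd y\mid\GG]$ has a $C^3$ density $f_P$. If $\mathsf q$ is a monomial of degree at most $n+1$, then $\mathsf q(u)f_P$ is the density with weight $P\mathsf q(u(F_\vt))$. So \eqref{weighted} and Fourier inversion give
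\[
|\partial_y^\beta(\mathsf q(u)f_P)|\le C\Lambda^l\varrho^{|\beta|}(\det\Gamma)^{-1/2},\qquad|\beta|\le3.
\]
We have $\|\widetilde\Gamma^{-1/2}\|\le\varrho$. Leibniz's rule and induction on $|\beta|$ therefore give the same bound for $\mathsf q(u)\partial_y^\beta f_P$.

Differentiating the characteristic function shows that $\partial^\alpha_\vt p_\vt(y\mid\GG)$ is a finite sum of terms $\pm\partial_y^\beta f_P$ with $|\beta|=l\le|\alpha|$. Differentiation under the inversion integral is justified by \eqref{weighted} and $\Gamma\ge\varrho^{-2}\Id$. By \eqref{det},
\[
|\partial^\alpha_\vt p_\vt(y\mid\GG)|\le C(\Lambda\varrho)^{|\alpha|}D_\delta\,(\det\widetilde\Gamma)^{-1/2}(1+|u(y)|)^{-n-1}.
\]
The right side does not depend on $\vt$, and its integral is $C(\Lambda\varrho)^{|\alpha|}D_\delta$. Averaging over the countably many choices of intervals proves \eqref{star}. The uniform bounds also give the stated smoothness and $p_\vt(y\mid\FF)\le CD$.

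Finally, $f_P$ vanishes almost everywhere on the zero set of $p_\vt(\cdot\mid\GG)$. The gradient of a $C^1$ function vanishes almost everywhere on the zero set of that function. Applying this repeatedly and averaging proves the last assertion.
\end{proof}

We take $p_\vt(x,y)=\EE p_\vt(y\mid\FF)$. Under (F), this is continuous by dominated convergence, since $\EE D<\infty$. Write $p:=p_{\vt_0}$.

\begin{lemma}\label{expand}
Assume (D$_\kappa$) with $\kappa>2$. Let $\dot p$ and $\ddot p$ be the expectations of the $\vt$-gradient and Hessian of $p_\vt(y\mid\FF)$ at $\vt_0$. They have integral zero in $y$, vanish almost everywhere on $\{p=0\}$, and satisfy
\[
\int\big(|\dot p|^2/p+|\ddot p|\big)\,\dd y\le C(1+|x|)^2.
\]
Let $r_h:=p_{\vt_0+h}-p-\ip h{\dot p}-\frac12h'\ddot ph$. There is $\gamma>0$ such that, for all small $\delta$,
\begin{equation}\label{rem}
\sup_{|h|\le\delta}\int|r_h|\,\dd y\le C(1+|x|)^C\delta^{2+\gamma}.
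\end{equation}
If (F) also holds, the supremum may be taken inside the integral.
\end{lemma}

\begin{proof}
The assertions about $\ddot p$, the integrals and the zero set follow from Lemmas~\ref{moments} and~\ref{mixture}, since $\EE(\Lambda\varrho)^2\le C(1+|x|)^2$.

For the information bound, apply \eqref{star} on the ball about $\vt_0$ of radius $\delta_1:=c/(\Lambda\varrho)$, with $c$ so small that the ball lies in $\Theta$. Let $\Xi(y)$ be the supremum over this ball of $p_\vt(y\mid\FF)+\delta_1^2|\nabla^2_\vt p_\vt(y\mid\FF)|$. Then $\int\Xi\le C$. We use Glaeser's argument for nonnegative functions. Taylor's formula with a step of length $\delta_1(p_{\vt_0}(y\mid\FF)/\Xi(y))^{1/2}$ against the gradient gives
\[
|\nabla_\vt p_{\vt_0}(y\mid\FF)|^2\le C\delta_1^{-2}p_{\vt_0}(y\mid\FF)\,\Xi(y).
\]
By the Cauchy-Schwarz inequality, $|\dot p|^2\le Cp\,\EE[\delta_1^{-2}\Xi]$. Integration gives the bound.

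Now put $t:=\Lambda\varrho\delta$, and consider the Taylor remainder of $p_\vt(y\mid\FF)$. If $t\le1$, its supremum over $|h|\le\delta$ has integral at most $Ct^3$, by \eqref{star} with $|\alpha|=3$. If $t>1$, bound its four terms separately. For fixed $h$ the integral is at most $Ct^2$, and for the supremum over $h$ it is at most $C(t^2+D_\delta)$. As $t^3\wedge t^2\le t^{2+\gamma}$ for $\gamma\le1$, Lemma~\ref{moments} proves \eqref{rem} when $2+\gamma<\kappa$.

It remains to bound $\EE[D_\delta;t>1]$ under (F). The eigenvalues $\mu_i$ of $M_{\vt,S}$ are at most $C\Lambda^2$. Expand $\prod_i(1+\Lambda\delta\mu_i^{-1/2})$ and collect the terms of degree at least two in $\delta$. This gives
\[
D_\delta\le1+nt+C\delta^2\Lambda^{2n}D.
\]
Hence
\[
\EE[D_\delta;t>1]\le C\EE t^{2+\gamma}+C\delta^{2+\gamma}\EE[\Lambda^{2n+\gamma}\varrho^\gamma D].
\]
Since $D$ has a finite moment of order greater than one, H\"older's inequality completes the proof for small $\gamma$.
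\end{proof}

\subsection{Proofs for Section \ref{general}}

Let $\chi_\vt(x,\theta):=\EE e^{\ii\ip\theta{F_\vt}}$. It is $C^1$ in $\vt$, with gradient bounded by $C(1+|x|)|\theta|$. Under (F) and (D$_\kappa$), interpolate between this bound and $|\chi_\vt|=|\Phi_\vt|$. Choosing $\gamma>0$ with $1-\gamma-\gamma/\kappa\ge r$, Fourier inversion gives
\begin{equation}\label{holder}
\sup_y|p_\vt(x,y)-p_{\vt'}(x,y)|\le C\big((1+|x|)|\vt-\vt'|\big)^\gamma.
\end{equation}
The same argument shows that $\pi_\vt(y)$ is bounded and continuous in $\vt$, because its characteristic function is Lipschitz in $\vt$ and bounded by $|\Phi_\vt|$. Also $\pi_{\vt_0}(X_0)>0$ almost surely. Therefore $\log(\pi_\vt(X_0)/\pi_{\vt_0}(X_0))$ is bounded above on $\Theta$ and tends to zero as $\vt\to\vt_0$.

The next lemma is a Markov version of the usual Hellinger bracketing argument \cite{WS}.

\begin{lemma}\label{global}
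Assume (A2) and (D$_\kappa$) with $\kappa>0$. Let $\Theta_m$ be deterministic subsets of $\Theta$ with at most $m^C$ points, or let $\Theta_m=\Theta$ if (F) holds. If $\hat\vt_m\in\Theta_m$ and $\ell_m(\hat\vt_m)\ge\ell_m(\vt_0)-O_P(1)$, then \eqref{logs} holds. Moreover, if the $L^1$ derivative $\dot p$ exists, vanishes on $\{p=0\}$ and gives square integrable scores, then $\II$ is invertible.
\end{lemma}

\begin{proof}
For a function $f\ge0$, put $\rho_f(x):=\int\sqrt{f(x,y)p(x,y)}\,\dd y$. The product
\[
\prod_{k\le m}\frac{\sqrt{(f/p)(X_{k-1},X_k)}}{\rho_f(X_{k-1})},
\]
with $0/0:=0$, has mean at most 1. By Markov's inequality, with probability tending to one,
\begin{equation}\label{super}
\sum_k\log(f/p)(X_{k-1},X_k)\le2\sum_k(\rho_f(X_{k-1})-1)+C\log m
\end{equation}
for all $f$ in any prescribed collection of polynomial size.

For finite $\Theta_m$, take $f=p_\vt$. Under (F), use \eqref{holder} to choose a net of polynomial size, such that every $\vt$ has a net point $\vt'$ with $|p_\vt-p_{\vt'}|\le m^{-n-2}$ for $|x|\le m$. Take $f=(p_{\vt'}+m^{-n-2})\one_{\{|y|\le m\}}$. For $|x|,|y|\le m$ we have $p_\vt\le f$ and $\rho_f(x)\le1-\HH^2(\vt,x)+C/m$. All observations have norm at most $m$ with probability tending to one. In both cases, \eqref{super} gives, uniformly on $\Theta_m$,
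\[
\ell_m(\vt)-\ell_m(\vt_0)\le-2\sum_k\HH^2(\vt,X_{k-1})+C\log m.
\]
This proves the first part of \eqref{logs}.

For the second, note that $|\chi_\vt-\chi_{\vt_0}|^2\le8\HH^2(\vt,x)$. Write $\vt=\vt_0+tv$ with $|v|=1$ and $t\ge0$, and let $\mathsf n$ be the standard Gaussian measure. The function
\[
f(t,v,x):=\int\Big|\int_0^1\partial_v\chi_{\vt_0+stv}(x,\theta)\,\dd s\Big|^2\mathsf n(\dd\theta)
\]
is continuous on the compact set of admissible $(t,v)$. It is bounded by $C(1+|x|)^2$, and $t^2f\le8\HH^2(\vt,x)$.

We check that its stationary mean is positive. Otherwise, for $\pi_{\vt_0}$-almost every $x$, either $\chi_\vt(x,\cdot)=\chi_{\vt_0}(x,\cdot)$ if $t>0$, or $\partial_v\chi_{\vt_0}(x,\cdot)=0$ if $t=0$. Recall that $\chi_\vt(x,\theta)=\exp(\ii\ip\theta{e^{-\Delta A}x})\Phi_\vt(\theta)$, and that $\Phi_\vt$ has no zeros. The stationary law is not carried by a hyperplane. So the difference, or the derivative, of $e^{-\Delta A}$ vanishes, and then so does that of $\Phi_\vt$. This contradicts (A2).

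The uniform ergodic theorem now gives $\sum_k\HH^2(\vt,X_{k-1})\ge cm|\vt-\vt_0|^2$ on $\Theta$ for all large $m$, which completes \eqref{logs}. Finally, $\|v\|_\II=0$ would imply $\ip v{\dot p}=0$, hence $\partial_v\chi_{\vt_0}=0$, which we have just excluded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rate}]
The likelihood is continuous on the compact set $\Theta$, so it has a maximiser. By the remarks after \eqref{holder}, both kinds of ML estimator satisfy the hypothesis of Lemma~\ref{global}.
\end{proof}

Put $\delta_m:=m^{-1/2}\log m$.

\begin{lemma}\label{local}
Let $H_m$ be deterministic subsets of $\{|h|\le\delta_m\}$. Suppose that
\[
z_k(h):=\frac{p_{\vt_0+h}}p(X_{k-1},X_k)-1=\ip h{U_k}+\tfrac12h'T_kh+R_k(h),
\]
where $U_k,T_k$ are fixed functions of $(X_{k-1},X_k)$. Assume that the $U_k$ are square integrable martingale differences with invertible covariance $\II$, that $T_k$ is integrable with mean zero, and that
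\begin{equation}\label{small}
\sup_{h\in H_m}\Big(\Big|\sum_{k\le m}R_k(h)\Big|+\sum_{k\le m}R_k(h)^2\Big)=o_P(1).
\end{equation}
Then \eqref{lan} holds uniformly over bounded $u_m\in\sqrt mH_m$. Suppose also that every bounded set lies within distance $o(1)$ of $\sqrt mH_m$. If $\hat h$ maximises $\ell_m(\vt_0+h)$ over $H_m$ up to $o_P(1)$, then $\vt_0+\hat h$ is efficient.
\end{lemma}

\begin{proof}
Put $\phi(z):=z-\log(1+z)\ge0$. The log-likelihood ratio is $\sum z_k-\sum\phi(z_k)$. By the ergodic theorem and \eqref{small}, uniformly on $H_m$,
\[
\sum z_k=\sqrt m\ip h{\bar U_m}+(1+m|h|^2)o_P(1).
\]
Stationarity gives $\max_k|U_k|=o_P(\sqrt m)$ and $\max_k|T_k|=o_P(m)$. So for bounded $\sqrt mh$, we have $\max_k|z_k|=o_P(1)$ and $\sum(z_k-\ip h{U_k})^2=o_P(1)$. It follows that $\sum\phi(z_k)=\frac m2\|h\|^2_\II+o_P(1)$, which proves \eqref{lan}.

Choose $K$ such that $\EE[U_1U_1';|U_1|+|T_1|\le K]$ is invertible. For indices with $|U_k|+|T_k|\le K$, we have $|z_k|\le1/2$ uniformly on $H_m$ with probability tending to one, and then $\phi(z_k)\ge z_k^2/4$. Keeping only these indices gives $\sum\phi(z_k)\ge cm|h|^2-o_P(1)$. Hence, uniformly on $H_m$,
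\[
\ell_m(\vt_0+h)-\ell_m(\vt_0)\le O_P(1)\sqrt m|h|-(c-o_P(1))m|h|^2+o_P(1).
\]
Comparison with a point of $H_m$ of size $o(m^{-1/2})$ shows that $\sqrt m\hat h$ is tight. Comparison in \eqref{lan} with a point of $\sqrt mH_m$ within $o_P(1)$ of $\II^{-1}\bar U_m$ then gives efficiency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $U_k=\dot p/p$, $T_k=\ddot p/p$ and $R_k(h)=r_h/p$, evaluated at $(X_{k-1},X_k)$. Lemmas~\ref{expand} and~\ref{global} give the required properties of $U_k$ and $T_k$.

If $H_m$ has at most $(\log m)^C$ points, then \eqref{rem} yields
\begin{equation}\label{sumrem}
\EE\sum_{k\le m}\sup_{h\in H_m}|R_k(h)|\le Cm(\log m)^C\delta_m^{2+\gamma}\to0,
\end{equation}
which implies \eqref{small}. Taking $H_m=\{u_m/\sqrt m\}$ proves regularity. Next let $H_m$ consist of the $h$ with $|h|\le\delta_m$ for which $\vt_0+h$ is a grid point. By \eqref{lan}, the maximum over the grid is at least $\ell_m(\vt_0)-o_P(1)$. By Lemma~\ref{global}, the maximiser lies in $\vt_0+H_m$ with probability tending to one. Lemma~\ref{local} proves (i).

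Under (F), Lemma~\ref{expand} gives \eqref{sumrem} for the whole ball $H_m=\{|h|\le\delta_m\}$. Proposition~\ref{rate} places the estimator in $\vt_0+H_m$ with probability tending to one. The stationary factor varies by $o_P(1)$ on this ball. Lemma~\ref{local} proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
(i) Let $\vt=\lambda$ and $A=\lambda\Id$. Let $L$ have independent components, the first a gamma process with $L_1(\Delta)$ of shape $\kappa$, and the others Brownian motions. Then
\[
|\Phi_\vt(\theta)|\le C(1+|\theta_1|)^{-\kappa}e^{-c(\theta_2^2+\dots+\theta_n^2)},
\]
and all four conditions hold. The first coordinate of the innovation lies between 0 and $L_1(\Delta)$. Put $t:=|e^{-\lambda\Delta}-e^{-\lambda_0\Delta}||x_1|$. One of the two transition laws gives mass at least $\PP(L_1(\Delta)<t)\ge c(1\wedge t)^\kappa$ to a set which is null for the other. Thus $\HH^2(\lambda,x)\ge c|\lambda-\lambda_0|^\kappa(1\wedge|x_1|)^\kappa$. Proposition~\ref{rate} gives $\hat\lambda_m-\lambda_0=O_P((\log m/m)^{1/\kappa})$.

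(ii) Take the OU-WVAG process with $\kappa_0=n-1/2$ and $\kappa_k=1/(2n)$, $k\ge1$, at $\vt_0$. Then $\kappa_*>2$, and $\kappa(S)\ge|S|$ for all $S$, with equality for $S=\{1,\dots,n\}$. On a small ball $\Theta$ we have $\kappa_*>2$ and $r\kappa(S)>|S|$. The conditions follow from the first part of Section~\ref{pfweak}, and Theorem~\ref{wvag}(i) applies with $\vt_1=\vt_0$.
\end{proof}

\subsection{Proofs for Section \ref{weak}}\label{pfweak}

We first verify the general conditions. The L\'evy measure of $L$ is
\begin{equation}\label{levy}
\sum_{j=0}^n\lambda a_j\int_0^\infty N(g\mu^j,g\Sigma^j)\,\frac{e^{-g}}g\,\dd g.
\end{equation}
Following Bondesson's series \cite{Bon}, take marks $(j,t,e,z)$, with counting measure for $j$, Lebesgue measure for $t>0$, and the standard exponential and normal laws for $e$ and $z$. Set
\[
g=e\exp(-t/(\lambda a_j)),\qquad J=g\mu^j+\sqrt g\,(\Sigma^j)^{1/2}z.
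\]
This produces \eqref{levy}. Differentiation in $\vt$ introduces only polynomial factors in $t$, so (A1) holds.

For (A2), the matrix $e^{-\Delta A}$ determines $\lambda$. The identity
\[
\ip\theta{\nabla\log\Phi_\vt(\theta)}=\Psi(\theta)-\Psi(e^{-\lambda\Delta}\theta)
\]
then determines $\Psi$ by telescoping. Along $\theta=te_k$, the linear growth of \eqref{psi} gives $\eta_k$, the logarithmic growth gives $a_0+a_k$, and what remains gives $\mu^0_k$ and $\Sigma^0_{kk}$. The logarithmic growth along $(t,\dots,t)$ gives $\sum_ja_j$. As $n\ge2$, all $a_j$ are determined, and then so is $\Sigma^0$. The same steps applied to $\partial_v\Psi=0$, with $\partial_v\lambda=0$, show that $v=0$.

By \eqref{psi}, uniformly on $\Theta$, the function $|\Phi_\vt(\theta)|$ is comparable to
\begin{equation}\label{omega}
\omega(\theta):=(1+|\theta|)^{-\kappa_0}\prod_{k=1}^n(1+|\theta_k|)^{-\kappa_k}.
\end{equation}
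So (D$_\kappa$) holds with $\kappa=\min_\Theta\kappa_*>0$. Consider the region where $1+|\theta_k|$ is of order $2^{j_k}$, with $j_1\ge\dots\ge j_n\ge j_{n+1}:=0$. The integral of $\omega^r$ over it is of order
\[
\prod_{l=1}^n2^{(j_l-j_{l+1})(l-r\kappa(\{1,\dots,l\}))}.
\]
Summing over these regions and all orderings, $\omega^r$ is integrable exactly when $r\kappa(S)>|S|$ for all $S$. By compactness, (F) holds if $\kappa(S)>|S|$ throughout $\Theta$, and Proposition~\ref{rate} then applies.

\begin{proof}[Proof of Theorem~\ref{wvag}(i)]
Work at $\vt_1$. Let $T_j$ be the sum of the variables $g$ of type $j$ up to time $\Delta$. These are independent gamma variables of shapes $\kappa_j/2$. Given the types, times and values $g$, the vector
\[
F_\vt-e^{-\lambda\Delta}x-(1-e^{-\lambda\Delta})\eta
\]
is Gaussian. Its covariance is comparable to $\operatorname{diag}(T_0+T_k)$, and its $k$th mean is $O(T_0+T_k)$.

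Let $T:=T_0+\sum_{k\in S}T_k$, which has shape $\kappa(S)/2$. Restrict to the event that $T\le1$ and $T_k\in[1,2]$ for $k\notin S$. At any point whose coordinates in $S$ vanish, the mixture density is then at least a positive multiple of $\EE[T^{-|S|/2};T\le1]=\infty$.

Keep all parameters at $\vt_1$ except $\eta$, and choose $\eta=(X_k-e^{-\lambda\Delta}X_{k-1})/(1-e^{-\lambda\Delta})$. The $k$th likelihood factor is infinite and the others are positive. Since the true transition density is positive, ergodicity shows that these values of $\eta$ are almost surely dense in $\RR^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{wvag}(iii)]
Choose $k$ with $\kappa(\{k\})=\kappa_*$ at $\vt_0$. The $k$th marginal transition densities are uniformly bounded, because $\kappa(\{k\})>1$ on $\Theta$. Hellinger distance decreases under projection, so Plancherel's identity gives
\[
\HH^2(\vt,x)\ge c\int\big|\Phi_\vt(te_k)-e^{-\ii tvx_k}\Phi_{\vt_0}(te_k)\big|^2\,\dd t,\qquad v:=e^{-\lambda\Delta}-e^{-\lambda_0\Delta}.
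\]
Let $\varphi_m$ be the empirical characteristic function of the $k$th coordinates of $X_0,\dots,X_{m-1}$. A mean squared distance from a constant is at least the variance. Hence the sample average of the integrand is at least $|\Phi_{\vt_0}(te_k)|^2(1-|\varphi_m(tv)|^2)$. Restricting to $1\le t|v|\le2$ and using \eqref{omega}, we obtain
\[
\frac1m\sum_{j=1}^m\HH^2(\vt,X_{j-1})\ge c|v|^{2\kappa_*-1}\int_1^2(1-|\varphi_m(u)|^2)\,\dd u.
\]
The last integral has a positive almost sure limit. Now apply \eqref{logs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{wvag}(ii)]
We verify Lemma~\ref{local} with $T_k=0$ and $H_m=\{|h|\le\delta_m\}$. The conclusion then follows as in Theorem~\ref{main}(ii).

\emph{Step 1: splitting the jumps.} For $K\ge2$, split $e^{-g}$ in \eqref{levy} as $e^{-Kg}+(e^{-g}-e^{-Kg})$. This gives
\[
F_\vt=c_\vt(x)+\xi^\circ+\xi,\qquad c_\vt(x):=e^{-\lambda\Delta}x+(1-e^{-\lambda\Delta})\eta.
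\]
Here $\xi^\circ$ has density $f_\vt$ and characteristic function $\Phi^\circ_\vt$, and $\xi$ is an independent compound Poisson sum with $N$ terms. Write $f:=f_{\vt_0}$. Expectations below are under $\vt_0$.

The jump intensity $\Pi$ of $\xi$ satisfies $\Pi(\dd z)\ge ce^{-C_0|z|}\dd z$, with $C_0$ independent of $K$. To see this, keep only $j=0$ and $1+|z|\le g\le2+|z|$. The Mecke formula gives
\[
\EE f(y-\xi)\ge\EE\Big[\frac1{N+1}\int f(y-\xi-z)\,\Pi(\dd z)\Big].
\]
Since $\int f(y-z)e^{-C_0|z|}\dd z\ge ce^{-C_0|y|}$, it follows that
\begin{equation}\label{lower}
p(x,y)\ge c\,\EE\Big[\frac{e^{-C_0|y-c_{\vt_0}(x)-\xi|}}{N+1}\Big].
\end{equation}

Record the type, time, value $g$ and size of each jump of $\xi$. The law of this record under $\vt_0+h$ has a density $\mathcal L_h$ with respect to its law under $\vt_0$. For one jump, the log intensity ratio is $O(|h|(1+g+|z|^2))$, where $z$ is its standardised Gaussian mark. The first two derivatives are $O(1+g+|z|^2)$. Both $g$ and $|z|^2$ have exponential moments, and the total intensity is finite. So on a small ball, $\mathcal L_h$ and its first two derivatives are bounded by a variable $\bar{\mathcal L}$ with $\EE[(N+1)\bar{\mathcal L}^2]<\infty$.

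\emph{Step 2: the small jumps.} Write $\|\varphi\|_*^2:=\int|\varphi(y)|^2e^{C_0|y|}\dd y$, and let
\[
\Xi_\delta(y):=\sup_{|h|,|v|\le\delta}\big|f_{\vt_0+h}(y-v)-f(y)-\ip h{\nabla_\vt f_{\vt_0}(y)}+\ip v{\nabla f(y)}\big|.
\]
We claim that, for large $K$, some $\gamma>0$ and all small $\delta$,
\begin{equation}\label{amalgam}
\|\Xi_\delta\|_*\le C\delta^{1+\gamma},\qquad\|f\|_*+\|\nabla_\vt f_{\vt_0}\|_*+\|\nabla f\|_*<\infty.
\end{equation}
It suffices to prove the corresponding $L^2$ bounds after multiplication by $e^{\ip\rho y}$, for $\rho=\pm nC_0e_k$. This multiplication replaces $\theta$ by $\theta-\ii\rho$ in the Fourier transform.

The logarithms in the exponent of $\Phi_\vt^\circ$ are those in \eqref{psi}, with $\mu^j,\Sigma^j$ divided by $K$ and with $e^{-\lambda s}\theta$ in place of $\theta$. For large $K$, their arguments at $\theta-\ii\rho$ have real part at least $1/2+c\|\theta\|^2_{\Sigma^j}$. Derivatives in $\vt$ cost only powers of $\log(2+|\theta|)$. Hence, near $\vt_0$, the function $\Phi^\circ_\vt(\theta-\ii\rho)$ and its $\vt$-derivatives up to any fixed order are $O(\omega(\theta))$. Here $\omega$ is \eqref{omega} with the exponents at $\vt_0$ lowered slightly. We keep $\kappa(S)>|S|$ and $\kappa_*>3/2$, and arrange that no $\kappa_k$ equals $1/2$. Then, for some $\gamma\in(0,1)$,
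\[
\kappa(S)-|S|/2\ge1+2\gamma\quad\text{for all nonempty }S.
\]

Partition frequency space into the cubes $\mathcal C_j:=\delta^{-1}(j+[-\frac12,\frac12)^n)$, $j\in\mathbb Z^n$. If $j\ne0$ has support $S$, then on $\mathcal C_j$,
\[
\omega(\theta)\le C\delta^{\kappa(S)}\omega(j)\prod_{k\notin S}(1+|\theta_k|)^{-\kappa_k}.
\]
With $S':=S\cup\{k\ge1:\kappa_k<1/2\}$, this gives $\|\omega\one_{\mathcal C_j}\|_2\le C\delta^{\kappa(S')-|S'|/2}\omega(j)$. Since $\omega$ is integrable, $\sum_j\omega(j)<\infty$, and so
\begin{equation}\label{cubes}
\sum_{j\ne0}\|\omega\one_{\mathcal C_j}\|_2\le C\delta^{1+2\gamma}.
\end{equation}
Summing over dyadic $\delta$ shows that $(1+|\theta|)^{1+\gamma}\omega\in L^2$. This proves the second part of \eqref{amalgam}.

For the first part, apply Sobolev embedding in the variables $(h/\delta,v/\delta)$ to the contribution of each cube, and then Plancherel's identity. For $j\ne0$, treat $f_{\vt_0+h}(y-v)$ alone, after multiplying by the unimodular factor $e^{-\ii\ip jv/\delta}$. Its transform and the derivatives of that transform in these variables are $O(\omega)$ on $\mathcal C_j$. These cubes therefore contribute at most a multiple of \eqref{cubes}.

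On $\mathcal C_0$, the transform of the whole remainder and its derivatives are $O(\delta^2(1+|\theta|)^2\omega)$. Off $\mathcal C_0$, the three subtracted terms have transforms of size $O(\delta(1+|\theta|)\omega)$. In their respective regions, both bounds are $O(\delta^{1+\gamma}(1+|\theta|)^{1+\gamma}\omega)$. This proves \eqref{amalgam}.

\emph{Step 3: the relative remainder.} Let $|h|\le\delta'$ and suppose that $\delta:=C(1+|x|)\delta'$ is small. Put $v:=c_{\vt_0+h}(x)-c_{\vt_0}(x)$. Then $|v|\le\delta$, and $v$ differs from its linearisation in $h$ by at most $\delta^2$. With $\bar y:=y-c_{\vt_0}(x)-\xi$,
\[
p_{\vt_0+h}(x,y)=\EE[\mathcal L_hf_{\vt_0+h}(\bar y-v)].
\]
Expand both factors to first order, and write the resulting linear term as $\ip h{\dot p}$. We obtain
\[
|p_{\vt_0+h}-p-\ip h{\dot p}|\le C\EE[\bar{\mathcal L}\,\widetilde\Xi(\bar y)],\qquad
\widetilde\Xi:=\Xi_\delta+\delta^2(f+|\nabla_\vt f_{\vt_0}|+|\nabla f|).
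\]
By the Cauchy-Schwarz inequality and \eqref{lower},
\[
\EE[\bar{\mathcal L}\,\widetilde\Xi(\bar y)]^2\le Cp(x,y)\,\EE[(N+1)\bar{\mathcal L}^2\,\widetilde\Xi(\bar y)^2e^{C_0|\bar y|}].
\]
Integrating in $y$ and using \eqref{amalgam} gives
\begin{equation}\label{chisq}
\int\sup_{|h|\le\delta'}\frac{|p_{\vt_0+h}-p-\ip h{\dot p}|^2}p\,\dd y\le C\delta^{2+2\gamma}.
\end{equation}
The same argument gives $\int|\dot p|^2/p\le C(1+|x|)^2$. Thus $\dot p$ is the $L^1$ derivative and has integral zero. Since $p>0$, both $U_k$ and $R_k(h)$ are martingale differences. Lemma~\ref{global} shows that $\II$ is invertible.

\emph{Step 4: summation.} Fix a small $\eps>0$. With probability tending to one, all $|X_k|\le m^\eps$. Put
\[
\bar R_k:=\one_{\{|X_{k-1}|\le m^\eps\}}\sup_{h\in H_m}|R_k(h)|.
\]
By \eqref{chisq}, there is $\gamma'>0$ such that $\sum_k\EE\bar R_k^2\le Ct_m^4$, where $t_m:=m^{-\gamma'}$. This proves the part of \eqref{small} involving squares.

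For the other part, truncate $R_k(h)\one_{\{|X_{k-1}|\le m^\eps\}}$ to the event $\bar R_k\le t_m$, and centre it conditionally. Uniformly in $h$, the total change is bounded by a variable with mean at most $2\sum_k\EE\bar R_k^2/t_m\to0$. The new martingale differences are bounded by $2t_m$. With probability tending to one, their predictable variation is at most $t_m^2$ for all $h$.

Freedman's inequality \cite{Fre} bounds the probability that their sum exceeds $u>0$ in absolute value, while the predictable variation is at most $t_m^2$, by
\[
2\exp\big(-u^2/(2t_m^2+4t_mu)\big).
\]
Hence $\sum_kR_k(h)=o_P(1)$ uniformly on any net of polynomial size. Finally, with probability tending to one, $p(X_{k-1},X_k)\ge m^{-n-2}$ and $|U_k|\le m$ for all $k\le m$. For the first bound, note that the set $\{|y|\le m:p(x,y)<m^{-n-2}\}$ has transition probability $O(m^{-2})$. By \eqref{holder}, a net of mesh $m^{-C}$ then approximates $\sum_kR_k(h)$ uniformly on $H_m$. This proves \eqref{small}.
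\end{proof}

\end{document}
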